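# An order barrier for porous medium solvers and Crank–Nicolson schemes that reach it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solutions of $u_t=\nabla\cdot(u^m\nabla u)$, $m>1$, have infinite slope at a moving front, where formally second order schemes lose accuracy. For the fully implicit Crank–Nicolson scheme studied by Semplice, first order was expected in theory, while a one-dimensional test suggested order $3/2$.

In this paper we show that the decisive exponent is $1+1/m$. On the one-dimensional Barenblatt solution, every mass-conserving scheme on a uniform grid with $\Delta t=o(h^{1/2})$ has a time-averaged nodal error of at least $ch^{1+1/m}$. Semplice's scheme attains this bound, up to logarithms, when $\Delta t/h$ is a small constant. A variant with integral means of the diffusivity and an implicit Euler start approximates $u^{1+m/2}$ in $L^2$ with error $O(h^{1+1/m}+\Delta t^{1+1/m})$, and both exponents are sharp. This estimate holds for every bounded non-negative periodic solution, when the computation starts at a positive time, with no relation between $h$ and $\Delta t$. It covers dimensions $d\le2$, dimension $3$ if $m\ge3/2$, and all dimensions if $m\ge1+\sqrt5$.

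## 1 Introduction

Degenerate diffusion equations describe how gases and liquids penetrate porous materials, building stones among them. Their solutions have fronts that move at finite speed. For long simulations it is natural to keep the grid fixed and to use implicit time steps. One then needs to know how much accuracy a second order method can deliver in the presence of a front.

The model problem is
$$
u_t=\nabla\cdot(D(u)\nabla u)=\Delta\phi(u),\qquad D(u)=|u|^m,\quad \phi(u)=\frac{|u|^mu}{m+1}. \tag{1}
$$
Throughout the paper $m>1$, $a=1/m$ and $\Psi(u)=|u|^{m/2}u$.

Building on [SDSC09], Semplice [Sem10] discretized (1) with central differences and the Crank–Nicolson formula, and studied Newton–Krylov solvers for $\Delta t\le Ch$. He remarked that the lack of smoothness should in theory limit any scheme to first order. His one-dimensional test on the Barenblatt solution, however, gave errors fitted by $h^{1.5}$. The true order was left undetermined.

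The error analysis of (1) goes back to [Ros83, NV88]; see [DL20] for an overview and [CDG+20] for a recent general framework. The implicit Euler method has order one in $H^{-1}$ [Rul96]. The error measure naturally attached to (1) is the space-time $L^2$ error of $\Psi(u)$, which is equivalent to the quasi-norm used in [EL08]. The published estimates in this measure that we know of, and that allow for fronts, are at most of first order. On the side of regularity, $\nabla\Psi(u)$ is known to be better than square integrable [GS19], and optimal Sobolev estimates for signed solutions with sources are proved in [GST20]. An order above one requires more than one derivative of $\Psi(u)$ in $L^2$, both in space and in time.

We prove three kinds of results.

- On the Barenblatt solution the order $1+1/m$ cannot be exceeded, either at the grid nodes by a conservative scheme with $\Delta t=o(h^{1/2})$, or in the natural measure by any fixed approximation space.
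- The unmodified scheme of [Sem10] has exactly this order on that solution, up to logarithms, when $\Delta t/h$ is a small constant. The proof cannot rely on $H^{-1}$ monotonicity, because of the way the diffusivity is averaged. Nor is a maximum principle available at these step sizes.
- A slightly modified scheme has this order for all bounded non-negative periodic solutions at positive times. This includes solutions with waiting times or with holes that close, where the pressure gradient can be unbounded [AG93]. The order in space holds in every dimension. The order in time requires a lower bound on $m$ when $d\ge3$.

Section 2 contains the first two results. Section 3 contains the third, together with the regularity theorem behind it. Section 4 lists what remains open.

## 2 The Barenblatt test

In this section $u$ is the one-dimensional Barenblatt solution
$$
u(t,x)=\Big(\frac{m}{2(m+2)t}\Big)^a\big(X(t)^2-x^2\big)_+^a,\qquad X(t)=X_1t^{1/(m+2)}, \tag{2}
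$$
for $0<t_0\le t\le T$, with $X(T)<\frac12$. We write $A\simeq B$ when $cB\le A\le CB$.

### 2.1 Numerical scheme

Let $h=1/(2J)$ and $x_j=jh$ for $|j|\le J$. Let $t_n=t_0+n\Delta t$ for $0\le n\le L=\lfloor (T-t_0)/\Delta t\rfloor$. An *edge* joins two consecutive nodes. The symbol $\delta$ denotes the undivided difference, from nodes to edges or from edges to nodes. A bar denotes the mean over the two ends of an edge. The scheme of [Sem10] is
$$
U^n-U^{n-1}=\frac{\Delta t}{2h^2}\,\delta(F^n+F^{n-1}),\qquad F=F(U)=\bar D\,\delta U,\quad \bar D=\overline{|U|^m}, \tag{3}
$$
with $U^n_{\pm J}=0$ and $U^0_j=u(t_0,x_j)$. Each step is solvable by Brouwer's theorem, since $\sum F\,\delta U\ge0$. Our results apply to any solution.

We use the classical midpoint form of the trapezoidal rule [Dah76]. If $V^n=U^n+\frac{\Delta t}{2h^2}\delta F^n$, then
$$
V^n-V^{n-1}=\frac{\Delta t}{h^2}\,\delta F^n,\qquad U^n=\frac{V^n+V^{n-1}}2,\qquad n\ge1. \tag{4}
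$$
The nodal error is measured by
$$
\mathrm{err}=\Delta t\sum_{n=1}^L h\sum_j|U^n_j-u(t_n,x_j)|.
$$

### 2.2 Lower bounds

The first bound uses nothing about the scheme except conservation. It rests on the slow convergence of trapezoidal sums at an algebraic singularity, which is classical [Nav61].

**Theorem 2.1.** *Let $h\to0$ and $\Delta t=o(h^{1/2})$. Let $U^n_j$ be any numbers such that*
$$
\max_n\Big|h\sum_j(U^n_j-U^0_j)\Big|=o(h^{1+a}). \tag{5}
$$
*Then $\liminf h^{-1-a}\,\mathrm{err}>0$.*

*Proof.* The asymptotics of Bessel functions give, as $\xi\to+\infty$,
$$
\int_{-1}^1(1-x^2)^ae^{-i\xi x}dx=2^{a+1}\Gamma(a+1)\,\xi^{-1-a}\big[\cos(\xi-\theta_*)+O(1/\xi)\big],
$$
where $\theta_*=\pi(a+1)/2$. Set $\theta_n=2\pi X(t_n)/h$. By Poisson summation and (5), uniformly in $n$,
$$
h^{-a}\sum_j\big(u(t_n,x_j)-U^n_j\big)=\gamma_h+A(t_n)\sum_{l\ge1}\frac{\cos(l\theta_n-\theta_*)}{l^{1+a}}+o(1). \tag{6}
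$$
Here $A$ is smooth and positive, and $\gamma_h$ does not depend on $n$.

Van der Corput's estimate [GK91, Theorem 2.2] states that if $|\varphi''|\simeq\Lambda$ on an interval of length at most $L$, then the sum of $e^{2\pi i\varphi(n)}$ over that interval is $O(L\Lambda^{1/2}+\Lambda^{-1/2})$. For a fixed integer $l\ne0$ it applies to $\varphi(n)=lX(t_n)/h$ with $\Lambda=\Delta t^2/h$. Summation by parts then gives, for every $f\in C^1$,
$$
\Delta t\sum_nf(t_n)e^{il\theta_n}=O(\Delta t\,h^{-1/2}+h^{1/2})\to0.
$$

Suppose that $\mathrm{err}=o(h^{1+a})$ along a sequence. Then $\gamma_h$ is bounded, by (6). Multiply (6) by $\Delta t\,e^{-i\theta_n}$ and sum over $n$. The left side tends to $0$, while the right side tends to $\frac12e^{-i\theta_*}\int_{t_0}^TA\ne0$. ∎

The second bound covers every fixed approximation space of dimension $N$, in space or in time.

**Proposition 2.2.** *Let $I\subset[t_0,T]$ be an interval of positive length. There is $c>0$ such that every function $W(t,x)=\sum_{i=1}^N\alpha_i(t)\beta_i(x)$ satisfies*
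$$
\|W-\Psi(u)\|_{L^2(I\times(-1/2,1/2))}\ge cN^{-1-a}.
$$

*Proof.* We have $\Psi(u)=c\,t^{-b}(X^2-x^2)_+^b$ with $b=a+\frac12$. Restrict $x$ to $X(I)$, divide by $ct^{-b}$, and use the variables $s=X(t)^2$ and $y=x^2$. The last two operations preserve the form of $W$ and change norms by bounded factors.

We obtain the kernel $(s-y)_+^b$ on a square. It is a multiple of the kernel of the Riemann–Liouville integral of order $b+1$, whose $i$-th singular value is $\simeq i^{-b-1}$ [Dos93]. By Schmidt's approximation theorem, its squared distance from the kernels of rank $N$ is $\simeq\sum_{i>N}i^{-2b-2}\simeq N^{-2-2a}$. ∎

### 2.3 Local energy estimates

From here to the end of Section 2 we take $\Delta t=\lambda h$ with $\lambda\le1$, and $h$ small. We divide lengths and times by $h$, and $u$ and $U$ by $h^a$. This leaves (1) and (3) unchanged, and makes the mesh size $1$ and the time step $\lambda$.

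Sums and norms in space are now unweighted, and $\langle f\rangle=\lambda\sum_{n=1}^Lf^n$, so that $\langle1\rangle\simeq J$. Constants do not depend on $J$, and only those written $C_\lambda$ depend on $\lambda$.

Let $r^n_j=X(t_n)-|j|$ be the signed distance behind the front, and let $\rho=1+|r|$. An edge takes its value of $r$ from its left end. We have $r^n-r^{n-1}\simeq\lambda$ and $u\simeq r_+^a$. Where $r>0$, the space-time derivatives of order $i$ of any power $u^\theta$ are $O(r^{a\theta-i})$.

Define
$$
\tilde V^n_j=\int(1-|x-j|)_+\,u(t_n+\tfrac\lambda2,x)\,dx,\qquad \tilde W^n_j=\frac1\lambda\int_{t_n-\lambda/2}^{t_n+\lambda/2}\phi(u(t,j))\,dt,
$$
and set $\tilde U^n=(\tilde V^n+\tilde V^{n-1})/2$ and $\tilde F=\delta\tilde W$. Equation (1) gives exactly $\tilde V^n-\tilde V^{n-1}=\lambda\,\delta\tilde F^n$. These quantities and $V^0$ vanish for $r\le-C$, and $\tilde U\ge cr_+^a$. Moreover
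$$
\begin{aligned}
|\tilde U|+|\tilde V|+|\tilde F|&\le C\rho^a,\\
|\delta\tilde U|+|\delta\tilde F|+|\tilde W-\phi(\tilde U)|&\le C\rho^{a-1},\\
|\tilde U-u|+|\tilde F-F(\tilde U)|&\le C\rho^{a-2},\qquad |V^0-\tilde V^0|\le C(\rho^0)^{a-2}.
\end{aligned} \tag{7}
$$
For bounded $r$ these bounds are trivial. For large $r$ they follow from Taylor's formula, because the averages and differences are centred.

Put $e=U-\tilde U$ and $E=V-\tilde V$. By (4),
$$
E^n-E^{n-1}=\lambda\,\delta(F^n-\tilde F^n),\qquad E^n+E^{n-1}=2e^n. \tag{8}
$$
On an edge, let $\hat e$ be the larger of the two end values of $|e|$. We shall use
$$
\kappa=(r_++|e|^m)e^2,\qquad Q=1+\sum_j\kappa,\qquad S=\langle Q\rangle,\qquad g=\bar D\,|\delta e|^2,
$$
$$
\Gamma_k=\sum_{|r|\le k}F\,\delta U,\qquad G_k=\sum_{k/2\le|r|\le2k}g.
$$
Clearly $S\ge cJ$. Our aim is the reverse inequality, up to logarithms. We begin with a discrete version of the local energy method for free boundaries [ADS02].

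**Proposition 2.3.** *There is a constant $k_0$ such that*
$$
\max_n\sum_{r\le-k_0}\rho^2V^2+\Big\langle\sum_{r\le-k_0}(\rho V^2+\rho^2g)\Big\rangle\le CS \tag{9}
$$
*and, for $k\ge k_0$,*
$$
\Big\langle\Big(\sum_{|r|\le k}V^2-Ck^{1+2a}\Big)_+\Big\rangle\le\frac{CS}k,\qquad \big\langle(\Gamma_k-C_\lambda k^{1+2a})_+\big\rangle\le\frac{CS}{k^2}. \tag{10}
$$

*Proof.* For a weight $\eta\ge0$ we have $\delta(\eta^2U)=\overline{\eta^2}\,\delta U+2\bar\eta\,\bar U\,\delta\eta$. Multiplying (4) by $2(\eta^n)^2U^n$ and using Young's inequality gives
$$
\|\eta^nV^n\|_2^2-\|\eta^nV^{n-1}\|_2^2+\lambda\sum\overline{\eta^2}F\,\delta U\le C\lambda\sum|\delta\eta|^2\,\overline{|U|^{m+2}}. \tag{11}
$$

First take $\eta=(-r-C_1)_+$. Choose $C_1$ so large that $\eta^1V^0=0$ and that $U=e$ on all edges meeting the support of $\eta$. The right side of (11) is then at most $C\lambda Q^n$. The weight decreases in time, and $(\eta^n)^2-(\eta^{n+1})^2\ge c\lambda\rho^n$ where $r^n\le-k_0$, if $k_0$ is large. Summation over $n$ gives (9).

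Next take $\eta=\exp(-|r+2k|/k)$, which is at least $\exp(-3)$ for $|r|\le k$. By (7), the right side of (11) is at most $C\lambda(k^{2a}+Q^n/k^2)$. Since the front advances,
$$
(\eta^n)^2\le\Big(1-\frac{c\lambda}k\Big)(\eta^{n-1})^2+\frac{C\lambda}k\mathbf 1_{\{r^{n-1}<-2k\}}.
$$
Hence $\mathcal E^n=\|\eta^nV^n\|_2^2$ satisfies
$$
\mathcal E^n+c\lambda\Gamma_k^n\le\Big(1-\frac{c\lambda}k\Big)\mathcal E^{n-1}+C\lambda k^{2a}+\lambda f^n,
$$
where $f\ge0$ and $\langle f\rangle\le CS/k^2$ by (9).

Let $H=C'k^{1+2a}$ and $Y^n=(\mathcal E^n-H)_+$. For large $C'$ we have $Y^0=0$ and
$$
Y^n+(c\lambda\Gamma^n_k-H)_+\le(\mathcal E^n+c\lambda\Gamma^n_k-H)_+\le\Big(1-\frac{c\lambda}k\Big)Y^{n-1}+\lambda f^n.
$$
Summation over $n$ gives (10). ∎

The next estimate is the only place where $\lambda$ must be small.

**Proposition 2.4.** *There is $\lambda_0>0$ such that $\langle G_k\rangle\le C_\lambda S/k^2$ for $\lambda\le\lambda_0$ and $k=1,2,4,\dots$*

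*Proof.* For bounded $k$ we have $G_k\le CQ$, so let $k$ be large. We may assume $k\le CJ$. The part of $G_k$ with $r<0$ is covered by (9). Write $Z_i=\{2^{-i}k\le r\le2^ik\}$, and choose $A_0\simeq A_1\simeq k^a$ with $2A_0\le\tilde U\le A_1$ on $Z_5$.

*Step 1: an inequality on each edge.* On $Z_4$ write $F-\tilde F=\bar D\,\delta e+b$. By (7),
$$
|b|\le Ck^{-1}(k+\hat e^m)\hat e+Ck^{a-2}.
$$
Set $\Pi=\bar\kappa/k^2+k^{2a-5}$. Then
$$
b^2\le C(k+\hat e^m)\Pi,\qquad \sum_{Z_4}\Pi\le CQ/k^2.
$$
Let $\Theta=\min(U-A_0,0)$. Where $U\le A_0$ we have $|e|\ge A_0+|\Theta|$, and so
$$
\kappa\ge ck^{1+a}(k^a+|\Theta|). \tag{12}
$$
We claim that
$$
(F-\tilde F)\,\delta e+\tilde F\,\delta\Theta\ge\tfrac14g-C\Pi. \tag{13}
$$

If $|U|\le A_0$ at both ends, then $\delta\Theta=\delta U$. The left side of (13) equals $g+\bar D\,\delta\tilde U\,\delta e+\tilde F\,\delta\tilde U\ge\frac12g-Ck^{2a-1}$, and (12) gives the claim.

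Otherwise $\bar D\simeq k+\hat e^m$, so that $|b\,\delta e|\le\frac14g+C\Pi$. If $\delta\Theta\ne0$, then (12) holds at one end, and
$$
|\tilde F\,\delta\Theta|\le Ck^a(|\delta e|+k^{a-1})\le\tfrac14g+C\Pi.
$$
This proves (13).

*Step 2: summation.* Let $\eta=\chi(r/k)$, where $0\le\chi\le1$ is Lipschitz, equals $1$ on $[\frac12,2]$ and vanishes outside $[\frac13,3]$. Summation by parts, (7) and (12) give
$$
\Big|\sum\overline{\eta^2}\tilde F\,\delta\Theta\Big|\le Ck^{a-1}\sum_{Z_2}|\Theta|\le CQ/k^2.
$$
Young's inequality gives $|2(F-\tilde F)\bar\eta\,\bar e\,\delta\eta|\le\frac18\overline{\eta^2}g+C\Pi$. Therefore
$$
\sum(F-\tilde F)\,\delta(\eta^2e)\ge c\sum_{Z_1}g-CQ/k^2.
$$
Multiply (8) by $2(\eta^n)^2e^n$ and sum over $j$ and $n$. Since $|(\eta^{n+1})^2-(\eta^n)^2|\le C\lambda/k$ and $\|\eta^1E^0\|_2^2\le Ck^{2a-3}\le CS/k^2$, we obtain
$$
\Big\langle\sum_{Z_1}g\Big\rangle\le\frac{CS}{k^2}+\frac Ck\Big\langle\sum_{Z_2}E^2\Big\rangle. \tag{14}
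$$

*Step 3: the last term of (14).* Let $G=\sum_{Z_4}g$. Consider first a time at which $|e|\le3A_1$ on $Z_3$. Then $|F-\tilde F|^2\le Ck(g+\Pi)$ on the edges meeting $Z_2$. As $E=e+\frac\lambda2\delta(F-\tilde F)$, we get
$$
\sum_{Z_2}E^2\le CQ/k+C\lambda^2kG.
$$

At any other time, $f=(|e|-2A_1)_+$ exceeds $A_1$ at a node of $Z_3$. This node lies in an interval of $\simeq k$ nodes contained in $Z_4$. On that interval $\sum f^2\le CQ/k$. Also $\sum|\delta f|^2\le CG/k$, because $\bar D\ge ck$ wherever $\delta f\ne0$. The inequality $\max f^2\le Ck^{-1}\|f\|_2^2+2\|f\|_2\|\delta f\|_2$ yields
$$
k^{1+2a}\le CQ/k+C(QG)^{1/2}\le\lambda^2kG+C_\lambda Q/k.
$$
At such times we use $\sum_{Z_2}E^2\le2\sum_{|r|\le4k}V^2+Ck^{1+2a}$ together with (10). Combining the two cases,
$$
\Big\langle\sum_{Z_2}E^2\Big\rangle\le C\lambda^2k\langle G\rangle+C_\lambda S/k.
$$

By (14), the finite number $Y=\max_kk^2\langle G_k\rangle$ satisfies $Y\le C\lambda^2Y+C_\lambda S$. It suffices to choose $C\lambda_0^2\le\frac12$. ∎

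### 2.4 Order of convergence

**Theorem 2.5.** *Let $u$ be given by (2), and let $\Delta t=\lambda h$ with $0<\lambda\le\lambda_0$ fixed. There are $c,C>0$ and $\beta=\beta(m)$ such that, for small $h$, every solution of (3) satisfies, in the original variables,*
$$
c\,h^{1+1/m}\le\mathrm{err}\le C\,h^{1+1/m}|\log h|^\beta.
$$

*Proof.* We keep the scaled variables and now let constants depend on $\lambda$.

*Step 1: the $H^{-1}$ identity.* Write $F=\delta\phi(U)+R$. The remainder $R$ is the error of the trapezoidal rule for the integral of $D$ between the two end values of $U$. With $\vartheta=\frac{m+1}{m+2}$,
$$
|R|\le C\,\overline{|U|}^{\,m-2}|\delta U|^3\le C(F\,\delta U)^\vartheta. \tag{15}
$$
The first inequality follows from Taylor's formula if $|\delta U|\le\overline{|U|}$, and from homogeneity otherwise. The second uses $|\delta U|\le2\overline{|U|}$.

Let $-\delta^2\psi=e$ with $\psi_{\pm J}=0$, and let $\|\cdot\|_{-1}$ be the norm defined by $\|e\|_{-1}=\|\delta\psi\|_2$. The sequence $\delta\psi$ has zero sum and total variation $\|e\|_1$, so $|\delta\psi|\le\|e\|_1$. The same observation and (7) give $\|E^0\|_{-1}^2\le CJ$. By (8),
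$$
\|E^n\|_{-1}^2-\|E^{n-1}\|_{-1}^2+2\lambda\sum(\phi(U)-\tilde W)e=-2\lambda\sum R\,\delta\psi.
$$
We have $(\phi(U)-\phi(\tilde U))e\ge c\kappa$. By (7), Young's inequality and $\sum\rho^{2a-3}\le C$, it follows that $\sum(\phi(U)-\tilde W)e\ge cQ-C$.

Put $P=1+\sum\rho e^2$. Then $\|e\|_1^2\le CP\log J$. Moreover $\langle P\rangle\le CS$: the nodes with $r\le-k_0$ are controlled by (9) and (4), and the others by $Q$. Summing over $n$,
$$
S\le CJ+C(\log J)^{1/2}\big\langle P^{1/2}\|R\|_1\big\rangle. \tag{16}
$$

*Step 2: the remainder.* Let $k\ge k_0$ be a power of $2$, and consider an edge with $|r|>k$. There are three cases.

- If $|\delta U|\ge2|\delta\tilde U|$, then $|R|\le Cg^\vartheta$ by (15). This includes all such edges with $r<0$.
- If not, and $|e|\le\tilde U/2$ at both ends, then $|R|\le C\rho^{a-2}$.
- In the remaining case $\hat e\ge c\rho^a$, and $|R|\le C\hat e^{m-1}\rho^{2a-2}\le C\hat e^{m+2}k^{-2-a}$.

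Set
$$
\nu=1+2a\vartheta=\tfrac32+a-\varepsilon,\qquad \varepsilon=\frac m{2m+4}.
$$
For $y\ge0$ and $\alpha>0$ we have $y^\vartheta\le\alpha y+\alpha^{-m-1}$. We apply this with $y=F\,\delta U$ and $\alpha=k^{\nu-1-2a}$ on $|r|\le k$. On the $O(k')$ edges of $G_{k'}$, for $k'=k,2k,4k,\dots$, we apply it with $y=g$ and $\alpha=k^{\nu-2-2a}k'$. The result is
$$
\|R\|_1\le Ck^\nu\big(1+k^{-3-2a}N_k\big), \tag{17}
$$
where
$$
N_k=Q+k^2(\Gamma_k-Ck^{1+2a})_++k\sum_{k'\ge k}k'G_{k'}.
$$
Propositions 2.3 and 2.4 give $\langle N_k\rangle\le CS$.

*Step 3: choice of the scale.* Fix a power of two $K\ge k_0$. At each time, let $k$ be the least power of two such that $k\ge K$ and $P\le k^{3+2a}$, and use (17) with this $k$.

The times assigned to a given $k>K$ have $\langle\cdot\rangle$-measure at most $CSk^{-3-2a}$. They therefore contribute at most $CSk^{\nu-3/2-a}=CSk^{-\varepsilon}$ to $\langle P^{1/2}\|R\|_1\rangle$. The times assigned to $K$ contribute at most $CJK^{3+2a}+CSK^{-\varepsilon}$. Thus (16) becomes
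$$
S\le C(\log J)^{1/2}\big(JK^{3+2a}+SK^{-\varepsilon}\big).
$$
Taking $K$ comparable to a large multiple of $(\log J)^{1/(2\varepsilon)}$ gives $S\le CJ(\log J)^{\beta'}$, with $\beta'=\beta'(m)$.

By (7), $\|\tilde U-u\|_1\le C$. Hence
$$
\mathrm{err}=h^{2+a}\langle\|U-u\|_1\rangle\le Ch^{2+a}(JS\log J)^{1/2},
$$
which is the upper bound.

Finally, (9) gives $|U^n_{\pm(J-1)}|^2\le CS/J^2$. The total flux through the boundary is thus at most $CJ(S/J^2)^{(m+1)/2}$, which tends to $0$ because $m>1$. In the original variables this is (5), and Theorem 2.1 gives the lower bound. ∎

**Remark 2.6.** The profile written in [Sem10], with the parameter value used in its tests, has exponent $1/3$. This is $m=3$ in our notation, so the order is $4/3$. Reading the test as $D(u)=u^4$ instead gives $5/4$. In neither case can a conservative scheme with $\Delta t=O(h)$ sustain the rate $h^{1.5}$ in a mesh-weighted $\ell^s$ norm, $1\le s\le\infty$, averaged or maximised over time.

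## 3 General solutions

Now let $u$ be the weak solution of (1) on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with an arbitrary datum $0\le u(0)\le M$. We write
$$
p=u^m/m,\qquad v=u^{(m+2)/4},\qquad w=v^2=\Psi(u).
$$
The auxiliary notation of Sections 2.3 and 2.4 is no longer in force.

### 3.1 Discretization

We use the uniform periodic grid of step $h$ and the times $t_n=t_0+n\Delta t\le T$, with $t_0>0$. In (3) we replace $\bar D$ by the integral mean of $D$ between the two end values. With $\Delta_h$ the standard $(2d+1)$-point Laplacian, (4) becomes
$$
V^n-V^{n-1}=\Delta t\,\Delta_h\phi(U^n),\qquad U^n=\tfrac12(V^n+V^{n-1}). \tag{18}
$$
For $V^0$ we take the cell averages of $u(t_0+\Delta t/2)$. Thus $U^1$ comes from half a step of implicit Euler, in the spirit of [Ran84], and $U^2,U^3,\dots$ come from Crank–Nicolson steps.

Call $q\ge2$ *admissible* if $d=1$, or if
$$
(1-\theta)^2q^2<4(q-1)\Big(1-\theta+\frac\theta{d-1}\Big),\qquad \theta=\frac2{m(q+1)}. \tag{19}
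$$
This condition is open, and $q=2$ satisfies it. We fix $\sigma\in(1,1+a]$ such that $4\sigma-2$ is admissible. Substitution in (19) shows that $\sigma=1+a$ is allowed exactly when
$$
(d-1)(3m+2)(4+2m-m^2)<m(m+4)(3m+4). \tag{20}
$$
This holds for $d\le2$, for $d=3$ and $m\ge\frac32$, and for all $d$ if $m\ge1+\sqrt5$.

We need two elementary facts. The first is a standard inequality of quasi-norm theory; compare [DE08]. The second is a quadratic commutator bound of the kind used in [CET94].

**Proposition 3.1.**

*(i) For all real $\alpha,\beta,\gamma,y$,*
$$
(\phi(\alpha)-\phi(\gamma))(\alpha-\beta)\ge c|\Psi(\alpha)-y|^2-C|\Psi(\beta)-y|^2-C|\Psi(\gamma)-y|^2.
$$

*(ii) Let $k$ be a signed measure of total mass one, let $u\ge0$ be bounded, and let $v_0\ge0$ be a number. Then*
$$
\Big|\Psi\Big(\int u\,dk\Big)-\int w\,dk\Big|\le C\|v-v_0\|^2_{L^2(|k|)},
$$
$$
\Big|\Psi\circ\phi^{-1}\Big(\int\phi(u)\,dk\Big)-\int w\,dk\Big|\le C\|v-v_0\|^2_{L^4(|k|)},
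$$
*where $C$ depends only on $m$ and on the total variation of $k$.*

*Proof.* (i) Put $x=|\alpha-\beta|$ and $x'=|\gamma-\beta|$. Then
$$
(\phi(\alpha)-\phi(\beta))(\alpha-\beta)\simeq|\Psi(\alpha)-\Psi(\beta)|^2\simeq(|\beta|+x)^mx^2.
$$
Let $0<\epsilon<1$. Separating the cases $x'\le\epsilon x$ and $x'>\epsilon x$ gives
$$
|\phi(\beta)-\phi(\gamma)|\,x\le C\epsilon(|\beta|+x)^mx^2+C\epsilon^{-1}(|\beta|+x')^mx'^2.
$$
Choose $\epsilon$ small and insert $y$ by the triangle inequality.

(ii) Let $M_s=(\int v^s\,dk)^{2/s}$, with powers extended as odd functions. We must bound $M_s-M_2$ for $s=4/(m+2)<2$ and for $s=4(m+1)/(m+2)<4$. Put $l=2$ and $l=4$ respectively, and $\epsilon=\|v-v_0\|_{L^l(|k|)}$.

Since $|M_s|+|M_2|\le C(v_0+\epsilon)^2$, we may assume that $\epsilon/v_0$ is small. By homogeneity we may take $v_0=1$. Now
$$
|v^s-1-s(v-1)|\le C(|v-1|^2+|v-1|^l).
$$
Hence $M_s=1+2\int(v-1)\,dk+O(\epsilon^2)$, and the same expansion holds for $M_2$. ∎

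### 3.2 Estimates for the pressure

The weight $\mu_\epsilon(p)=\epsilon/(p+\epsilon)^2$ is $\simeq1/\epsilon$ on the layer $p\simeq\epsilon$. The next result therefore controls each such layer separately. The unweighted case $q=2$ of its first step is known from [MPQ17, DP21].

**Proposition 3.2.** *Let $0<u\le M$ be a smooth solution, let $I\subset(0,\infty)$ be a compact interval, and let $q>2$ be admissible. Then $\sup_I\|\nabla p\|_{L^2}\le C$ and, for all $\epsilon>0$,*
$$
\int_I\int_{\mathbb T^d}\mu_\epsilon(p)\big(|\nabla p|^2+|\nabla p|^4+|p_t|+|p_t|^{1+q/2}\big)\le C, \tag{21}
$$
*with $C=C(m,d,q,M,I)$.*

*Proof.* The pressure satisfies $p_t=mp\Delta p+|\nabla p|^2$. It also satisfies the Aronson–Bénilan inequality $\Delta p\ge-1/((m+2/d)t)$ [AB79], whose proof by the maximum principle applies on the torus.

It follows that $\int\mu_\epsilon|\nabla p|^2=-\int\frac p{p+\epsilon}\Delta p\le C$. It also follows that $p_t>-p/t$, whence $\mu_\epsilon|p_t|\le\partial_t\frac p{p+\epsilon}+2/t$. This bounds the first and third terms of (21).

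*Step 1: the gradient.* In this step $q$ is any admissible exponent, including $2$. Let $A=D^2p$, $\mathbf n=\nabla p/|\nabla p|$ and $\alpha=\mathbf n\cdot A\mathbf n$, with $\mathbf n$ any unit vector where $\nabla p=0$. Set
$$
\mathcal S=|\nabla p|^{q-2}\Delta p\,(\Delta p+(q-2)\alpha),\qquad \mathcal H=|\nabla p|^{q-2}(|A|^2+(q-2)|A\mathbf n|^2).
$$
The field $|\nabla p|^{q-2}(\Delta p\,\nabla p-A\nabla p)$ has divergence $\mathcal S-\mathcal H$. Integrating by parts with this field and with $|\nabla p|^q\nabla p$ gives, for smooth $G=G(p)$,
$$
\int G'|\nabla p|^q(\Delta p-\alpha)=\int G(\mathcal H-\mathcal S),\qquad \int G''|\nabla p|^{q+2}=-\int G'|\nabla p|^q(\Delta p+q\alpha). \tag{22}
$$
Let $Y=\int|\nabla p|^q$. Using (22) with $G=p$, and $\theta$ as in (19),
$$
\frac{Y'}q=-m\int p\,\mathcal S-\int|\nabla p|^q(\Delta p+(q-2)\alpha)=-m\int p\,\big((1-\theta)\mathcal S+\theta\mathcal H\big).
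$$

For $d\ge2$, put $\beta=\Delta p-\alpha$. Let $A_0$ be the trace-free part of the block of $A$ on $\mathbf n^\perp$. Then $(1-\theta)\mathcal S+\theta\mathcal H$ equals $|\nabla p|^{q-2}$ times
$$
(q-1)\alpha^2+(1-\theta)q\alpha\beta+\Big(1-\theta+\frac\theta{d-1}\Big)\beta^2+\theta q|A\mathbf n-\alpha\mathbf n|^2+\theta|A_0|^2.
$$
By (19) this form is at least $c|A|^2$. For $d=1$ the form is just $(q-1)\alpha^2$. Thus $Y'\le-c\mathcal D$, where $\mathcal D=\int p|\nabla p|^{q-2}|A|^2$.

The second identity in (22) with $G'=p$ and the Cauchy–Schwarz inequality give $Y^{1+2/q}\le\int|\nabla p|^{q+2}\le C\mathcal D$. Consequently
$$
Y(t)+\int_t^\infty\mathcal D\le Ct^{-q/2}.
$$

Now take $G'=p/(p+\epsilon)$ and $G(0)=0$, so that $G''=\mu_\epsilon$ and $0\le G\le p$. By (22) and the lower bound on $\Delta p$,
$$
\int\mu_\epsilon|\nabla p|^{q+2}=-(q+1)\int G'|\nabla p|^q\Delta p+q\int G(\mathcal H-\mathcal S)\le CY/t+C\mathcal D. \tag{23}
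$$
The case $q=2$ bounds the second term of (21) and $\sup_I\|\nabla p\|_{L^2}$.

*Step 2: the time derivative.* As in [BC81], we use the function $z=p+tp_t>0$ generated by the scaling symmetry. It solves
$$
z_t=mp\Delta z+mz\Delta p+2\nabla p\cdot\nabla z.
$$
Let $\gamma=q/2>1$ and $f=p\,\mu_\epsilon(p)$. Then $f\le1$ and $p|f'|+p^2|f''|\le Cf$. Define
$$
\mathcal E=\int fz^\gamma,\quad \mathcal P=\int fp\,z^{\gamma-2}|\nabla z|^2,\quad \mathcal R=\int\mu_\epsilon z^\gamma|\nabla p|^2,\quad \mathcal Z=\int\mu_\epsilon z^{\gamma+1}.
$$
If $b=b(p)$ satisfies $|b|+p|b'|\le Cf$, then integration by parts and the Cauchy–Schwarz inequality give
$$
\Big|\int b\,z^\gamma\Delta p\Big|+\Big|\int b\,z^{\gamma-1}\nabla p\cdot\nabla z\Big|\le C\big(\mathcal R+\sqrt{\mathcal P\mathcal R}\big).
$$
Differentiate $\mathcal E$ and integrate the term with $\Delta z$ by parts. This produces $-m\gamma(\gamma-1)\mathcal P$, terms of the two types just estimated, and a term bounded by $C\mathcal R$. So $\mathcal E'+c\mathcal P\le C\mathcal R$. On the other hand, the definition of $z$ gives
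$$
\mathcal Z=\mathcal E+mt\int fz^\gamma\Delta p+t\mathcal R\le\mathcal E+C(\mathcal R+\mathcal P).
$$

Let $0\le\chi\le1$ be a smooth cutoff with compact support in $(0,\infty)$, equal to $1$ on $I$. The last two inequalities and Young's inequality give
$$
\int\chi^{\gamma+1}\mathcal Z\,dt\le C\int(\chi^{\gamma+1}\mathcal R+\chi^\gamma\mathcal E)\,dt\le\frac12\int\chi^{\gamma+1}\mathcal Z\,dt+C\int_{\operatorname{supp}\chi}\int\mu_\epsilon\big(|\nabla p|^{q+2}+p^{\gamma+1}\big).
$$
The last integral is bounded by (23) and $f\le1$. Since $|p_t|\le(z+p)/t$, this completes the proof of (21). ∎

### 3.3 Regularity across the front

For a shift $\zeta=(s,y)$ let $\delta_\zeta f=f(\cdot+\zeta)-f$ and $\delta_\zeta^2f=\delta_\zeta f+\delta_{-\zeta}f$. Set $\omega(\zeta)=|s|^\sigma+|y|^{1+a}$.

**Theorem 3.3.** *Let $I\subset(0,\infty)$ be a compact interval. For all shifts $\zeta=(0,y)$ with $y\in\mathbb R^d$, and $\zeta=(s,0)$ with $|s|\le s_0(I)$,*
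$$
\|\delta_\zeta v\|^2_{L^4(I\times\mathbb T^d)}+\|\delta_\zeta^2w\|_{L^2(I\times\mathbb T^d)}+\sup_I\|\delta_\zeta^2u\|_{H^{-1}}\le C\omega(\zeta),
$$
*with $C=C(m,d,\sigma,M,I)$.*

*Proof.* By approximation of the datum and $L^1$ contraction [Váz07], we may assume that $u$ is smooth and positive. Choose an admissible $q$ with $4\sigma-2<q<6$. We apply Proposition 3.2 on slightly larger intervals when needed.

*Step 1: first differences.* We have $v=(mp)^b$ with $4b=1+2a$. Let $\epsilon_i=2^{-i}M^m/m$. Write $v=\sum_{i\ge0}v_i$, where $v_i$ is obtained by truncating $p$ to $[\epsilon_{i+1},\epsilon_i]$ in $(mp)^b$ and subtracting $(m\epsilon_{i+1})^b$. Then $0\le v_i\le C\epsilon_i^b$.

Let $\partial$ be the derivative in the direction of $\zeta$. By (21), $\|\partial v_i\|_{L^l}^l\le C\epsilon_i^{(b-1)l+1}$. Here $l\in\{2,4\}$ for space shifts and $l\in\{1,1+q/2\}$ for time shifts. Therefore
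$$
\|\delta_\zeta v_i\|_{L^4}^4\le C\epsilon_i^{2+2a}(|\zeta|/\epsilon_i)^l.
$$
Use the smaller exponent when $\epsilon_i\le|\zeta|$ and the larger one otherwise. In space, $2<2+2a<4$. In time, $1<2\sigma<1+q/2$ and $\epsilon_i^{2+2a}\le C\epsilon_i^{2\sigma}$. The fourth roots are thus bounded by geometric series, and $\|\delta_\zeta v\|_{L^4}^2\le C\omega$.

*Step 2: second differences.* Let $e=\delta_\zeta^2u$, $\psi=\delta_\zeta^2\phi(u)$ and $\Gamma=|\delta_\zeta v|^2+|\delta_{-\zeta}v|^2$. Apply Proposition 3.1(ii) to the mean over the two shifted points, with $v_0$ the value of $v$ at the centre. Then apply part (i) with
$$
\alpha=u,\qquad \beta=u+\tfrac12e,\qquad \phi(\gamma)=\phi(u)+\tfrac12\psi,\qquad y=w+\tfrac12\delta^2_\zeta w.
$$
Since $\phi\circ\Psi^{-1}$ is locally Lipschitz, we obtain
$$
\psi e\ge c|\delta^2_\zeta w|^2-C\Gamma^2,\qquad |\psi|\le C(|\delta_\zeta^2w|+\Gamma).
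$$
The function $e$ has zero mean and satisfies $e_t=\Delta\psi$. Let $\chi$ be a time cutoff equal to $1$ on $I$, and let $\|\cdot\|$ be the space-time $L^2$ norm. The $H^{-1}$ energy identity gives
$$
\sup_t\chi^2\|e\|_{H^{-1}}^2+\|\chi\delta_\zeta^2w\|^2\le C\omega^2+C\int\chi\|e\|_{H^{-1}}^2\,dt.
$$
It remains to bound the last integral by $C\omega(\omega+\|\chi\delta_\zeta^2w\|)$.

For a space shift, $|\delta_\zeta u|\le C|\delta_\zeta p|^a$ gives
$$
\sup_I\|\delta_{(0,y)}u\|_{L^2}\le C|y|^a. \tag{24}
$$
Hence $\|e\|_{H^{-1}}\le|y|\,\|\delta_\zeta u\|_{L^2}\le C\omega$.

For a time shift $s>0$, (21) with $\epsilon=1$ bounds $p_t$ in $L^2$. So $\|\delta_\zeta u\|\le Cs^a$ and $\|\delta_\zeta\phi(u)\|\le Cs$, locally in time. We have $e=\Delta\Phi$, where
$$
\Phi(t)=\int_0^s\delta_\zeta\phi(u)(t-s+l)\,dl,\qquad \delta_\zeta\Phi(t)=\int_0^s\psi(t+l)\,dl.
$$
Since $\|\Phi\|\le Cs^2$, $\|\psi\|\le Cs$ and $\chi$ is Lipschitz, we get $\|\delta_\zeta(\chi\Phi)\|\le s\|\chi\psi\|+Cs^3$. Moving one difference from $e$ to $\chi\Phi$,
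$$
\int\chi\|e\|_{H^{-1}}^2\,dt=-\iint\chi\Phi e=\iint\delta_\zeta(\chi\Phi)\,\delta_\zeta u\le Cs^{1+a}\big(\|\chi\psi\|+s^2\big).
$$
The pointwise bound on $\psi$ and Step 1 conclude the proof. ∎

### 3.4 Error estimate

**Theorem 3.4.** *Let $U$ solve (18), and let $W$ be the space-time multilinear interpolant of the values $\Psi(U^n_j)$, $1\le n\le L$. For all $h$ and all $\Delta t\le\tau_0(t_0,T)$,*
$$
\|W-\Psi(u)\|_{L^2((t_1,t_L)\times\mathbb T^d)}\le C\big(h^{1+1/m}+\Delta t^\sigma\big),
$$
*with $C=C(m,d,\sigma,M,t_0,T)$. Under (20) one may take $\sigma=1+1/m$.*

*Proof.* Put $\Omega=h^{1+a}+\Delta t^\sigma$ and $\|f\|_*^2=\Delta t\,h^d\sum_{n=1}^L\sum_j|f^n_j|^2$. Let $Bf$ be the mean of $f$ over the space-time cell of sides $\Delta t,h,\dots,h$ centred at the given point. By Jensen's inequality, $\|Bf\|_*\le\|f\|_{L^2}$.

*Step 1: a discrete equation for the exact solution.* Let $\mathcal N$ be the fundamental solution of $\Delta$ on $\mathbb R^d$, and let $K_h=\Delta_h\mathcal N$. This kernel is even and locally integrable, and $K_h(y)=h^{-d}K_1(y/h)$.

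As $\mathcal N$ is harmonic away from $0$, Taylor's formula gives $|K_1(y)|\le C|y|^{-d-2}$ for $|y|\ge2$. Since $a<1$,
$$
\int|K_h|\le C,\qquad \int|y|^{1+a}|K_h|\le Ch^{1+a}. \tag{25}
$$
The Fourier transform of $K_h$ is the ratio of the symbols of $\Delta_h$ and $\Delta$. Hence $\int K_h=1$ and $\partial_t(K_h*u)=\Delta_h\phi(u)$.

Let $k_1$ be the product of $K_h\,dy$ with the uniform probability on the two times $\pm\Delta t/2$. Let $k_2$ be the uniform probability on $[-\Delta t/2,\Delta t/2]\times\{0\}$. On the grid define
$$
\tilde V^n=B(K_h*u)(t_n+\tfrac{\Delta t}2),\qquad \tilde U^n=B(k_1*u)(t_n),\qquad \tilde W^n=B(k_2*\phi(u))(t_n).
$$
Then, exactly, $\tilde V^n-\tilde V^{n-1}=\Delta t\,\Delta_h\tilde W^n$ and $\tilde U^n=\frac12(\tilde V^n+\tilde V^{n-1})$.

*Step 2: consistency.* We claim that
$$
\|\Psi(\tilde U)-Bw\|_*+\|\Psi\circ\phi^{-1}(\tilde W)-Bw\|_*\le C\Omega. \tag{26}
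$$
For an even measure $k$ of mass one, $k*w-w=\frac12\int\delta_\zeta^2w\,dk(\zeta)$. Apply this to the time and space factors of $k_i$. Theorem 3.3 and (25) give $\|B(k_i*w)-Bw\|_*\le C\Omega$.

Next apply Proposition 3.1(ii) at each node, with $v_0=Bv$. Let $k_0$ be the uniform probability on the doubled cell centred at $0$. For $l=2,4$, the mean of $|v-v_0|^l$ over the cell is at most $C\int B(|\delta_\zeta v|^l)\,dk_0$. Therefore
$$
|\Psi(\tilde U)-B(k_1*w)|\le C\int B(|\delta_\zeta v|^2)\,d(|k_1|+k_0),
$$
$$
|\Psi\circ\phi^{-1}(\tilde W)-B(k_2*w)|^2\le C\int B(|\delta_\zeta v|^4)\,d(k_2+k_0).
$$
The bound $\|\delta_\zeta v\|_{L^4}^2\le C\omega(\zeta)$ extends to mixed shifts by the triangle inequality. Apply Minkowski's inequality and (25) to the first line, and sum the second over the nodes. This proves (26).

*Step 3: the initial error.* The grid functions $E^n=V^n-\tilde V^n$ have zero mean. Let $\|E\|_{-1,h}^2=h^d\sum E\,(-\Delta_h)^{-1}E$.

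The vector $E^0$ consists of the spatial cell averages of $f=(u-k_2*K_h*u)(t_0+\Delta t/2)$. By evenness, Theorem 3.3 and (25), $\|f\|_{H^{-1}}\le C\Omega$. Mollification at scale $h$ and (24) then give
$$
h\|f\|_{L^2}\le C\|f\|_{H^{-1}}+Ch\sup_{|y|\le h}\|\delta_{(0,y)}f\|_{L^2}\le C\Omega.
$$
The piecewise constant and multilinear extensions of a grid function $\psi$ differ in $L^2$ by at most $Ch\|\nabla_h\psi\|$. By duality,
$$
\|E^0\|_{-1,h}\le C(\|f\|_{H^{-1}}+h\|f\|_{L^2})\le C\Omega.
$$

*Step 4: stability.* By (18) and Step 1,
$$
\|E^n\|_{-1,h}^2-\|E^{n-1}\|_{-1,h}^2+2\Delta t\,h^d\sum_j(\phi(U^n)-\tilde W^n)(U^n-\tilde U^n)=0.
$$
Sum over $n$ and apply Proposition 3.1(i) with $y=Bw$. Together with (26) and Step 3, this gives $\|\Psi(U)-Bw\|_*\le C\Omega$.

Multilinear interpolation is bounded from $\|\cdot\|_*$ to $L^2$, so it remains to compare $w$ with the interpolant of $Bw$. In one variable, linear interpolation of cell averages is local, is bounded in $L^2$ and reproduces affine functions. By Whitney's theorem [DL93], its $L^2$ error is at most a constant times the second modulus of smoothness at the grid step. Applying this in each variable and using Theorem 3.3 bounds the remaining error by $C\Omega$. ∎

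**Remark 3.5.** The exponent $1+1/m$ cannot be raised in either variable or in any dimension. Regard (2), after a shift of the time origin, as a bounded periodic solution depending on $x_1$ only. The average of $W$ over $x_2,\dots,x_d$ is a sum of at most $\min(L,1/h)$ products $\alpha_i(t)\beta_i(x_1)$. For small steps, Proposition 2.2 then bounds the error from below by $c(h^{1+1/m}+\Delta t^{1+1/m})$.

## 4 Conclusions and future developments

A front does not confine Crank–Nicolson solvers for (1) to first order, but it does impose the barrier $1+1/m$. On the one-dimensional Barenblatt solution, the scheme of [Sem10] reaches this barrier up to logarithms when $\Delta t/h$ is a small constant. No conservative scheme of higher formal order on the same grid can improve the exponent there. The variant (18) reaches the barrier in the natural error measure for every bounded non-negative periodic solution at positive times, under condition (20).

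Several questions remain open. We do not know whether the logarithm or the smallness of $\Delta t/h$ is needed in Theorem 2.5. We have not extended that theorem to general solutions or to higher dimensions, where the bound $|\delta\psi|\le\|e\|_1$ has no direct analogue. When (20) fails, Theorem 3.4 gives the sharp order in space but only some order $\sigma>1$ in time. That gap would be closed by proving (23), integrated in time, for some $q>2+4/m$.
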